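\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\osc}{osc}

\title[HJB equations with cylindrical stable noise]{A necessary and sufficient condition for the solvability of HJB equations with cylindrical stable noise and bounded or unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hamilton--Jacobi--Bellman equations, mild solutions, cylindrical stable noise, quadratic Hamiltonian, gradient estimates}

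\begin{document}

\begin{abstract}
We consider a controlled evolution equation in a Hilbert space with bounded Lipschitz drift and quadratic control cost. The noise is cylindrical $\alpha$-stable, $1<\alpha<2$, and acts independently on every eigenmode of the self-adjoint linear part. We prove that the HJB equation has a differentiable mild solution for all such drifts and all bounded continuous costs if and only if the noise coefficients satisfy an explicit dyadic square summability condition. The criterion is the same for controls confined to a ball and for unrestricted controls, although in the second case the growth of the Hamiltonian exceeds the order of the nonlocal operator. No lower bound on the coefficients is needed if the costs are bounded and Lipschitz, or if the controls are unrestricted and the running cost is bounded and H\"older continuous. In all these cases the solution is unique and equals the value function.
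\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper deals with the controlled equation
\begin{equation}\label{state}
dX_s=(AX_s+F(X_s)+a_s)\,ds+dZ_s,\qquad X_0=x,\qquad Z_s=\sum_{n\ge1}\beta_nZ^n_se_n,
\end{equation}
in a separable Hilbert space $H$ with orthonormal basis $(e_n)$. Here $Ae_n=-\gamma_ne_n$ with $0<\gamma_n\to\infty$, the map $F$ is bounded and Lipschitz, and the $Z^n$ are independent symmetric $\alpha$-stable processes, $\alpha\in(1,2)$. The coefficients satisfy $\beta_n>0$ and $\sum_n\beta_n^\alpha/\gamma_n<\infty$. The control is subject to $|a_s|\le R$, and we allow $R=\infty$. For $g,h\in C_b(H)$ and a horizon $t\in[0,T]$, the cost and the value function are
\begin{equation}\label{cost}
J(t,x,a)=\E\Big[\int_0^t\Big(g(X_s)+\frac12|a_s|^2\Big)ds+h(X_t)\Big],\qquad v(t,x)=\inf_aJ(t,x,a).
\end{equation}
Let $P_t$ be the Ornstein--Uhlenbeck (OU) semigroup, which corresponds to $F=0$ and $a=0$. Dynamic programming leads to the Hamilton--Jacobi--Bellman (HJB) equation, whose mild form is
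\begin{equation}\label{hjb}
u(t,x)=P_th(x)+\int_0^tP_{t-s}[\cH(\cdot,Du(s,\cdot))](x)\,ds,
\end{equation}
where
\[
\cH(x,p)=g(x)+\langle F(x),p\rangle+G(p),\qquad G(p)=\inf_{|\lambda|\le R}\Big[\langle\lambda,p\rangle+\frac12|\lambda|^2\Big].
\]

Bondi, Gozzi, Priola and Zabczyk \cite[Theorem 4.2]{BGPZ} proved that \eqref{hjb} has a unique solution which is Fr\'echet differentiable in $x$ with $|Du(t,x)|\le Ct^{-\gamma}$. They assume that $R<\infty$ and that, for some $c>0$,
\begin{equation}\label{power}
\beta_n\ge c\,\gamma_n^{1/\alpha-\gamma},\qquad n\ge1,
\end{equation}
with $\gamma\in[1/\alpha,1)$. They also showed that $Du(t,\cdot)$ is $\theta$-H\"older continuous for $\theta<1/\gamma-1$ \cite[Theorem 4.3]{BGPZ}. Their fixed point argument uses both restrictions. The bound $\gamma<1$ makes the singularity $t^{-\gamma}$ of $DP_t$ integrable. If $R=\infty$, then $G(p)=-|p|^2/2$, and one meets the singularity $t^{-2\gamma}$, which is never integrable because $\alpha<2$.

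We replace \eqref{power} by an exact condition and remove the bound on the controls. Set $\cN_0=\{n:\gamma_n<2\}$ and $\cN_j=\{n:2^j\le\gamma_n<2^{j+1}\}$ for $j\ge1$. With $\max\emptyset=0$, the condition is
\begin{equation}\label{S}\tag{S}
\sum_{j\ge0}b_j^2<\infty,\qquad\text{where}\quad b_j=\max_{n\in\cN_j}\frac{\gamma_n^{1/\alpha-1}}{\beta_n}.
\end{equation}
Our main result is Theorem \ref{main}: \emph{for each $R\in(0,\infty]$, equation \eqref{hjb} has a differentiable mild solution for all $F,g,h$ as above if and only if \eqref{S} holds.} The solution is unique and equals $v$. The integral in \eqref{hjb} may be improper at $s=0$, see Definition \ref{def}. When $R=\infty$ we obtain $|Du(t,x)|\le Ct^{-1/2}$, a weaker singularity than that of $DP_t$ itself.

Two further results complement it. Under \eqref{power} with $\gamma\in[1/\alpha,1)$, Theorem \ref{endpoint} gives the limiting exponent $\theta=1/\gamma-1$ for every $R\le\infty$. Theorem \ref{regular} shows that \eqref{S} can be dropped for more regular costs. In particular, if $R=\infty$, $h\in C_b(H)$ and $g$ is bounded and H\"older continuous of any order, then $v(t,\cdot)\in C^1_b(H)$ for $t>0$, however fast the positive numbers $\beta_n$ decay.

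The main difficulty is the gradient bound for $R=\infty$ and merely continuous $g$. The control problem gives a one-sided estimate of second differences, which misses Lipschitz continuity by a logarithm. The noise gives two-sided estimates on each dyadic block of modes, but these involve $|Du|^2$. We combine the two by a downward induction on the blocks. It rests on the observation that only the oscillation of $|Du|^2$ along the block in question matters.

For Wiener noise the theory of mild solutions goes back to \cite{CDP}; see \cite{Go96} for locally Lipschitz Hamiltonians and \cite{FGS} for a full account. Quadratic Hamiltonians are treated by backward SDEs in \cite{Ma10,ABM}. In \cite{ABM} the final cost is only bounded and continuous, while the Hamiltonian is Lipschitz in $x$. The idea of compensating a nonintegrable singularity of $DP_t$ by Lipschitz data appears, for Wiener noise, in \cite{Ma14}. For L\'evy noise in Hilbert spaces, viscosity solutions are studied in \cite{SZ1,SZ2}, and their regularity is mentioned as an open problem in \cite{BGPZ}.

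In finite dimensions, mild solutions of nonlocal equations with superlinear Hamiltonians are constructed in \cite{JLR}, globally in time for Hamiltonians which are Lipschitz in $x$. Coercivity and nonlocal ellipticity are combined in \cite{CLLT}, by viscosity methods, to obtain Lipschitz bounds for stationary equations, again with Lipschitz dependence on $x$.

\begin{remark}
Let $\gamma_n=n^2$ and $\beta_n=\gamma_n^{1/\alpha-1}\log^p(2+\gamma_n)$. Then \eqref{power} fails for every $\gamma<1$, whereas \eqref{S} holds exactly when $p>1/2$. The case $p=0$ shows that \cite[Theorem 4.2]{BGPZ} does not extend to $\gamma=1$. For the Dirichlet Laplacian on a $d$-dimensional cube, \eqref{S} and $\sum_n\beta_n^\alpha/\gamma_n<\infty$ together force $d<2\alpha$. Theorem \ref{regular} applies in every dimension.
\end{remark}

\section{Preliminary results}

\subsection{On the stable OU semigroup}
Fix $\alpha\in(1,2)$, $T>0$ and a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. The $Z^n$ are independent adapted L\'evy processes with $\E e^{i\xi Z^n_t}=e^{-t|\xi|^\alpha}$, whose increments after time $s$ are jointly independent of $\mathcal F_s$. The following is assumed throughout.

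\begin{hypothesis}\label{hyp}
The operator $A$ is self-adjoint and $Ae_n=-\gamma_ne_n$ with $0<\gamma_n\to\infty$. The numbers $\sigma_n=\beta_n\gamma_n^{-1/\alpha}$ are positive and $\sum_n\sigma_n^\alpha<\infty$.
\end{hypothesis}

By \cite[Proposition 4.2 and Theorem 4.4]{PZ}, the process $Z_{A,t}=\int_0^te^{(t-s)A}dZ_s$ is $H$-valued and has a predictable, stochastically continuous version. Its coordinates at time $t$ are independent, and the $n$-th one has the law of $s_n(t)Z_1^1$, where
\[
s_n(t)=\sigma_n\big((1-e^{-\alpha\gamma_nt})/\alpha\big)^{1/\alpha}.
\]
We have $P_t\phi(x)=\E\phi(e^{tA}x+Z_{A,t})$.

We write $\|\cdot\|_0$ for the supremum norm over $H$, $x_n=\langle x,e_n\rangle$, and $u(t)=u(t,\cdot)$. The space $C^1_b(H)$ consists of the bounded functions with bounded continuous Fr\'echet derivative, and $\partial_e\phi=\langle D\phi,e\rangle$. Let $\pi_j$ be the orthogonal projection onto the finite-dimensional space $E_j=\operatorname{span}\{e_n:n\in\cN_j\}$. Put $\Pi_j=\sum_{i\le j}\pi_i$, $H_j=\Pi_jH$, $Q_j=I-\Pi_j$ and
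\[
\eta=1-\frac1\alpha,\qquad d_j=b_j+2^{-j/2},\qquad\kappa_j(t)=2^{j\eta}t^{-1/\alpha}e^{-2^jt/4}.
\]
Thus \eqref{S} is equivalent to $\sum_jd_j^2<\infty$. Condition \eqref{S} is not assumed before Section \ref{sec4}. For a real or $H$-valued function $\phi$ we set
\begin{gather*}
\delta_k\phi=\phi(\cdot+k)-\phi,\qquad\Delta_k\phi=\delta_k\phi+\delta_{-k}\phi=-\delta_k\delta_{-k}\phi,\\
\osc_j\phi=\sup_{k\in E_j}\frac{\|\delta_k\phi\|_0}{1+2^jd_j|k|}\le2\|\phi\|_0.
\end{gather*}
We shall often use the identity $\delta_kP_t\phi=P_t\delta_{e^{tA}k}\phi$.

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha,T,R,(\gamma_n),(\beta_n)$ and on upper bounds for $\|F\|_0$, $[F]_\Lip$, $\|g\|_0$ and $\|h\|_0$.

\begin{lemma}\label{linear}
Let $\phi$ be bounded and Borel, and $0<t\le T$. For $k\in\bigcup_jH_j$,
\begin{equation}\label{L0}
\|\delta_kP_t\phi\|_0\le C\|\phi\|_0\sum_id_i\kappa_i(2t)|\pi_ik|.
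\end{equation}
For $k\in E_j$ and $l\in E_i$,
\begin{align}
\|\delta_kP_t\phi\|_0&\le Cd_j\kappa_j(2t)|k|\osc_j\phi,\label{L1}\\
\|\Delta_kP_t\phi\|_0&\le C(d_j\kappa_j(t)|k|)^2\osc_j\phi,\label{L2}\\
\osc_j(\delta_lP_t\phi)&\le Cd_i\kappa_i(t)e^{-2^jt/4}|l|\osc_j\phi.\label{L3}
\end{align}
\end{lemma}

\begin{proof}
Estimate \eqref{L0} follows from the computation behind \cite[Theorem 4.14]{PZ}. The density $p$ of $Z^1_1$ is smooth and positive, and $\int(p')^2/p<\infty$. Put $\xi_n=\langle Z_{A,t},e_n\rangle/s_n(t)$. Differentiating the joint density of finitely many coordinates gives
\[
\frac d{dr}P_t\phi(x+rk)\Big|_{r=0}=-\E\Big[\phi(e^{tA}x+Z_{A,t})\sum_n\frac{e^{-\gamma_nt}k_n}{s_n(t)}\frac{p'(\xi_n)}{p(\xi_n)}\Big].
\]
The summands are independent and centered. For $n\in\cN_j$ we have $\sigma_n^{-1}\le b_j\gamma_n$, so
\[
e^{-\gamma_nt}/s_n(t)\le Cb_j\gamma_n^\eta t^{-1/\alpha}e^{-\gamma_nt/2}\le Cd_j\kappa_j(2t).
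\]
The Cauchy--Schwarz inequality now yields \eqref{L0}.

Let $0\ne k\in E_j$, $k'=e^{tA}k$, $\rho=(2^jd_j)^{-1}$ and $\phi_1(x)=\rho^{-1}\int_0^\rho\phi(x+rk'/|k'|)\,dr$. Then
\[
\|\phi-\phi_1\|_0\le2\osc_j\phi,\qquad\|\delta_kP_t\phi_1\|_0\le\|\delta_{k'}\phi_1\|_0\le2\rho^{-1}|k'|\osc_j\phi.
\]
Since $2^j|k'|\le C\kappa_j(2t)|k|$, we get \eqref{L1} by applying \eqref{L0} to $\phi-\phi_1$.

Next, $\delta_k\delta_lP_t\phi=\delta_lP_{t/2}\delta_{e^{tA/2}k}P_{t/2}\phi$. Taking $l=-k$ and using \eqref{L1} twice gives \eqref{L2}. We also have $\osc_j(P_{t/2}\phi)\le Ce^{-2^jt/4}\osc_j\phi$. This follows from \eqref{L1} if $2^jt\ge1$, and from $\osc_j(P_{t/2}\phi)\le\osc_j\phi$ otherwise. The same identity and \eqref{L0} then give \eqref{L3}.
\end{proof}

\begin{lemma}\label{duhamel}
Let $0<\tau\le T$, and let $\phi(x)$ and $\psi_s(x)$ be bounded Borel functions of $x$ and $(s,x)$. Suppose that $w=P_\tau\phi+\int_0^\tau P_s\psi_s\,ds$ belongs to $C^1_b(H)$. Put
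\[
\mu=\tau^{-1}\|\phi\|_0+\sup_s\|\psi_s\|_0,\qquad\mu_j=\tau^{-1}e^{-2^j\tau/8}\|\phi\|_0+\sup_s\osc_j\psi_s\le2\mu.
\]
Then
\begin{align}
\|\pi_jDw\|_0&\le Cd_j\min(1,2^j\tau)^\eta\mu_j,\label{D1}\\
\osc_j(\pi_iDw)&\le Cd_i2^{-\eta(j-i)^+}\mu_j,\label{D2}\\
\|\Delta_kw\|_0&\le C(2^{j\eta}d_j|k|)^\alpha\mu_j,\qquad k\in E_j,\label{D3}\\
\|\Delta_kw\|_0&\le C\big(2^{j\eta}|k|\max_{i\le j}d_i\big)^\alpha\mu,\qquad k\in H_j.\label{D4}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
\int_0^\tau\kappa_j(s)\,ds+\tau e^{2^j\tau/8}\kappa_j(\tau)\le C\min(1,2^j\tau)^\eta.
\]
Together with \eqref{L1} this gives \eqref{D1}, and together with \eqref{L3} it gives \eqref{D2} for $i\ge j$. For $i<j$ use also $\kappa_i(s)e^{-2^js/4}\le2^{-\eta(j-i)}\kappa_j(s)$.

Let $k\in E_j$, $z=2^{j\eta}d_j|k|$ and $y(s)=zs^{-1/\alpha}e^{-2^js/4}$. By \eqref{L1} and \eqref{L2}, $\|\Delta_kP_s\psi\|_0\le C\min(y(s),y(s)^2)\osc_j\psi$ for bounded Borel $\psi$. As $1<\alpha<2$,
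\[
\min(y,y^2)\le y^\alpha,\qquad\int_0^\infty\min(zs^{-1/\alpha},z^2s^{-2/\alpha})\,ds=Cz^\alpha.
\]
The first bound handles $P_\tau\phi$ and the second handles the integral, which proves \eqref{D3}. For $k\in H_j$, \eqref{L0} gives $\|\delta_kP_s\psi\|_0\le Czs^{-1/\alpha}\|\psi\|_0$ with $z=2^{j\eta}|k|\max_{i\le j}d_i$. Applying this once or twice, we obtain \eqref{D4} in the same way.
\end{proof}

The next lemma is the classical dyadic summation from the theory of the Zygmund class.

\begin{lemma}\label{slope}
Let $\phi\in C^1_b(H)$, $|e|=1$, $r>0$, $\omega\colon(0,r]\to[0,\infty)$ and $\Sigma=\sum_{l\ge1}\omega(2^{-l}r)$. If $\Delta_{\rho e}\phi\le\rho\,\omega(\rho)$ on $H$ for $0<\rho\le r$, then
\[
\|\partial_e\phi\|_0\le r^{-1}\|\delta_{re}\phi\|_0+\Sigma.
\]
If $\|\Delta_{\rho e}\phi\|_0\le\rho\,\omega(\rho)$ for these $\rho$, then $\|\partial_e\phi-r^{-1}\delta_{re}\phi\|_0\le\Sigma$.
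\end{lemma}

\begin{proof}
With $r_l=2^{-l}r$, telescoping gives
\[
r^{-1}\delta_{re}\phi(x)-\partial_e\phi(x)=\sum_{l\ge1}(2r_l)^{-1}\Delta_{r_le}\phi(x+r_le).
\]
Apply this identity to $e$ and to $-e$.
\end{proof}

In particular, in the setting of Lemma \ref{duhamel},
\begin{equation}\label{quot}
\|\partial_ew-r^{-1}\delta_{re}w\|_0\le C(2^{j\eta}d_j)^\alpha\mu\,r^{\alpha-1},\qquad e\in E_j,\ |e|=1,\ r>0.
\end{equation}

\subsection{The controlled state equation}
Let $F\colon H\to H$ be bounded and Lipschitz, and let $R\in(0,\infty]$. Denote by $\cU$ the set of predictable $H$-valued processes with $|a_s|\le R$ and $\E\int_0^T|a_s|^2ds<\infty$. For $a\in\cU$ there is a unique predictable solution $X=X^{x,a}$ of
\[
X_s=e^{sA}x+\int_0^se^{(s-r)A}(F(X_r)+a_r)\,dr+Z_{A,s}.
\]
Indeed, the pathwise contraction argument of \cite[Lemma 2.2]{BGPZ} needs only the integrability of the paths of $a$.

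\begin{lemma}\label{statelemma}
\begin{enumerate}[(i)]
\item Let $a^N\in\cU$ with $\sup_N\E\int_0^T|a^N_s|^2ds<\infty$, and $X^N=X^{x,a^N}$. For each $s$ the sequence $(X^N_s)_N$ is tight, and $X^N_{s_N}-X^N_s\to0$ in probability whenever $s_N\to s$.
\item For all $a\in\cU$ we have $|X^{x+k,a}_s-X_s^{x,a}|\le C|k|$. If $j\ge1$ and $k\in Q_{j-1}H$, then
\begin{equation}\label{damp}
|X^{x+k,a}_s-X_s^{x,a}-e^{sA}k|\le C2^{-j}|k|,\qquad|e^{sA}k|\le e^{-2^js}|k|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $B\in L^2(0,T;H)$ and $y(s)=\int_0^se^{(s-r)A}B_r\,dr$, squaring $y'-Ay=B$ in each coordinate gives
\[
|(-A)^{1/2}y(s)|^2+\int_0^s|y'(r)|^2dr\le\int_0^s|B_r|^2dr.
\]
This proves (i), since $A^{-1}$ is compact and $Z_A$ is stochastically continuous. By Gronwall's lemma, $|X^{x+k,a}_s-X_s^{x,a}-e^{sA}k|\le C\int_0^s|e^{rA}k|\,dr$, which proves (ii).
\end{proof}

We say that real or $H$-valued continuous maps $\phi_N$ \emph{converge continuously} to a continuous map $\phi$ if they are uniformly bounded and $\phi_N(y_N)\to\phi(y)$ whenever $y_N\to y$. In that case,
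\begin{equation}\label{cc}
\E|\phi_N(\xi_N')-\phi(\xi_N)|\to0\quad\text{if $(\xi_N)$ is tight and $\xi'_N-\xi_N\to0$ in probability.}
\end{equation}
Indeed, $\sup_{|y'-y|\le r}|\phi_N(y')-\phi(y)|\to0$ as $N\to\infty$ and $r\to0$, uniformly for $y$ in a compact set.

\section{The control problem and its HJB equation}

Let $g,h\in C_b(H)$ and define $v$ by \eqref{cost}, the infimum being over $\cU$. Clearly $|v|\le\|h\|_0+T\|g\|_0$. We begin with two properties of $v$.

\begin{lemma}\label{stab}
Let $F_N,g_N,h_N$ converge continuously to $F,g,h$, with $\sup_N[F_N]_\Lip<\infty$, and let $v_N$ be the corresponding value functions. Then $v_N(t_N,x_N)\to v(t,x)$ whenever $(t_N,x_N)\to(t,x)$. In particular, $v$ is continuous on $[0,T]\times H$.
\end{lemma}

\begin{proof}
None of the infima changes if $\frac12|a_s|^2$ is integrated over all of $[0,T]$ and only controls with $\E\int_0^T|a_s|^2ds\le C$ are admitted. It therefore suffices to show, for any sequence $(a^N)$ of such controls, that the difference between the remaining parts of the two costs tends to $0$.

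Let $X^N$ and $\tilde X^N$ be the states associated with $(F,x,a^N)$ and $(F_N,x_N,a^N)$. By Gronwall's lemma, Lemma \ref{statelemma}(i) and \eqref{cc},
\[
\E\sup_{s\le T}|\tilde X^N_s-X^N_s|\le C|x_N-x|+C\int_0^T\E|F_N(X^N_s)-F(X^N_s)|\,ds\to0.
\]
Using Lemma \ref{statelemma}(i) and \eqref{cc} again, we get $\E|h_N(\tilde X^N_{t_N})-h(X^N_t)|\to0$ and $\E|g_N(\tilde X^N_s)-g(X^N_s)|\to0$ for each $s$. Dominated convergence concludes the proof.
\end{proof}

The second property comes from a variation of trajectories which is standard in the study of semiconcavity, cf.\ \cite{CS}.

\begin{lemma}\label{semi}
Let $R=\infty$. For $0<\tau\le t\le T$ and $k\in H$,
\[
\Delta_kv(t)\le C\big(|k|^2/\tau+|k|\sqrt\tau\big)+2\tau\sup_{|l|\le|k|}\|\delta_lg\|_0.
\]
In particular, choosing $\tau=\min(t,|k|)$,
\begin{equation}\label{zyg}
\Delta_kv(t)\le C|k|(1+|k|/t).
\end{equation}
\end{lemma}

\begin{proof}
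Let $a$ be $\eps$-optimal for $(t,x)$, with $\eps\le1$, so that $\E\int_0^t|a_s|^2ds\le C$. Put $X=X^{x,a}$ and $X_s^\pm=X_s\pm(1-s/\tau)^+e^{sA}k$. Then $X^\pm$ is the state starting at $x\pm k$ with control $a+c^\pm$, where
\[
c_s^\pm=\mp\tau^{-1}e^{sA}k\,1_{\{s\le\tau\}}+F(X_s)-F(X_s^\pm).
\]
We have $X^\pm_s=X_s$ for $s\ge\tau$ and $c^\pm_s=0$ for $s>\tau$. Moreover $|c^\pm|\le C|k|/\tau$ and $|c^++c^-|\le C|k|$. Hence
\[
\tfrac12|a+c^+|^2+\tfrac12|a+c^-|^2-|a|^2\le C\big(|k||a|+|k|^2/\tau^2\big)1_{\{s\le\tau\}}.
\]
Since $\E\int_0^\tau|a_s|\,ds\le C\sqrt\tau$, it remains to compare the three costs and let $\eps\to0$.
\end{proof}

\begin{definition}\label{def}
A mild solution on $[0,T]$ is a function $u\in C_b([0,T]\times H)$ such that $u(0)=h$, $u(t)\in C^1_b(H)$ for $t>0$, $\sup_{t\ge\eps}\|Du(t)\|_0<\infty$ for every $\eps>0$, and
\begin{equation}\label{mild}
u(t)=P_\tau u(t-\tau)+\int_0^\tau P_sf(t-s)\,ds,\qquad0<\tau<t\le T,
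\end{equation}
where $f(t,x)=\cH(x,Du(t,x))$.
\end{definition}

Letting $\tau\uparrow t$ gives \eqref{hjb}, with the integral understood as improper at $s=0$. By the semigroup property, the solutions constructed in \cite{BGPZ} satisfy Definition \ref{def}. When we apply Lemma \ref{duhamel} to \eqref{mild}, we call $\tau$ the \emph{step}.

The next proposition includes the fundamental formula announced in \cite{BGPZ}. Put $\Theta(\lambda,p)=\langle\lambda,p\rangle+\frac12|\lambda|^2-G(p)$, which is nonnegative for $|\lambda|\le R$.

\begin{proposition}\label{verif}
Let $u$ be a mild solution, $0<\tau\le t\le T$, $a\in\cU$ and $X=X^{x,a}$. Then
\begin{equation}\label{fund}
u(t,x)=\E\Big[u(t-\tau,X_\tau)+\int_0^\tau\Big(g(X_s)+\frac12|a_s|^2-\Theta(a_s,Du(t-s,X_s))\Big)ds\Big].
\end{equation}
If $\tau<t$, then
\begin{equation}\label{DP}
u(t,x)=\inf_{a\in\cU}\E\Big[u(t-\tau,X^{x,a}_\tau)+\int_0^\tau\Big(g(X^{x,a}_s)+\frac12|a_s|^2\Big)ds\Big],
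\end{equation}
and the infimum may be restricted to controls bounded by $\sup_{s\in[t-\tau,t]}\|Du(s)\|_0$. Finally, $u=v$. In particular there is at most one mild solution.
\end{proposition}

\begin{proof}
By \eqref{quot}, each $\partial_{e_n}u$ is a uniform limit of continuous functions on $[\eps,T]\times H$. Hence $Du$ is jointly continuous for $t>0$, with values in $H$ endowed with the weak topology.

Let $\tau<t$ and $B_s=F(X_s)+a_s$. Take a partition of $[0,\tau]$, denote by $(s^-,s^+]$ the interval containing $s$, and set
\[
Y_s=X_{s^+}-\int_s^{s^+}e^{(s^+-r)A}B_r\,dr,\qquad\hat Y_s=X_s-\int_{s^-}^se^{(s-r)A}B_r\,dr.
\]
Given $\mathcal F_{s^-}$, the process $\hat Y$ on $(s^-,s^+]$ is an OU process starting at $X_{s^-}$. Thus \eqref{mild} gives
\[
\E u(t-s^-,X_{s^-})=\E u(t-s^+,\hat Y_{s^+})+\E\int_{s^-}^{s^+}f(t-r,\hat Y_r)\,dr.
\]
On the same interval $Y$ is an absolutely continuous path from $\hat Y_{s^+}$ to $X_{s^+}$. We apply the chain rule to $u(t-s^+,Y_s)$ and sum over the partition:
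\[
\E u(t-\tau,X_\tau)-u(t,x)=\E\int_0^\tau\big(\langle Du(t-s^+,Y_s),e^{(s^+-s)A}B_s\rangle-f(t-s,\hat Y_s)\big)ds.
\]
As the mesh tends to $0$, both $Y_s$ and $\hat Y_s$ converge to $X_s$ in probability. The integrand is bounded by a multiple of $1+|B_s|$, so we obtain \eqref{fund}. The case $\tau=t$ follows by dominated and monotone convergence.

Let $\Psi(p)$ be the projection of $-p$ onto $\{|\lambda|\le R\}$. It is the minimizer in the definition of $G(p)$. We have $|\Psi(p)|\le|p|$ and
\[
\Theta(\Psi(q),p)\le\langle\Psi(q)-\Psi(p),p-q\rangle\le|p-q|^2.
\]
For $\tau<t$ and a partition as above, define a control recursively by $a_s=\Psi(Du(t-s,X_{s^-}))$ on $(0,\tau]$ and $a_s=0$ elsewhere. By Lemma \ref{statelemma}(i) and \eqref{cc}, the term containing $\Theta$ in \eqref{fund} tends to $0$ with the mesh. This proves the assertions on \eqref{DP}.

The right-hand side of \eqref{DP} is the value function with horizon $\tau$ and final cost $u(t-\tau)$. Letting $\tau\uparrow t$ and using Lemma \ref{stab}, we get $u=v$.
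\end{proof}

We end this section by reducing existence to estimates in finite dimensions. For large $m$, let $\varrho_m$ be a smooth probability density on $H_m$ supported in $\{|y|\le1/m\}$. Put
\[
F_m=\Pi_mF\circ\Pi_m,\qquad g_m=g\circ\Pi_m,\qquad h_m(x)=\int_{H_m}h(\Pi_mx+y)\varrho_m(y)\,dy.
\]
These maps converge continuously to $F,g,h$. Their supremum norms and their Lipschitz or H\"older constants do not exceed those of $F,g,h$, and $h_m\in C^1_b(H)$.

The semigroup $P_t$ preserves functions of $\Pi_mx$. On such functions, $\|DP_t\phi\|_0\le C_mt^{-1/\alpha}\|\phi\|_0$ and $\|DP_t\phi\|_0\le\|D\phi\|_0$. Since $G$ is Lipschitz on bounded sets, the contraction principle applies to \eqref{hjb} with data $F_m,g_m,h_m$ in a ball of $\{w:w,Dw\in C_b([0,T']\times H_m)\}$, for small $T'$. This gives a mild solution $u_m$, depending only on $(t,\Pi_mx)$, on a maximal interval $I_m\subset[0,T]$. Its gradient is bounded on $[0,T']\times H$ for every $T'\in I_m$.

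By Proposition \ref{verif}, $u_m$ is the value function for the approximate data, so $|u_m|\le C$. The local existence time is bounded below in terms of $m$ and the $C^1_b$ norm of the initial datum. Therefore $I_m=[0,T]$ if $Du_m$ is bounded on $I_m\times H$.

\begin{lemma}\label{crit}
Suppose that, for every $\eps>0$,
\begin{align}
&\sup_m\sup_{t\in I_m,\,t\ge\eps}\|Du_m(t)\|_0<\infty,\label{C1}\\
&\lim_{j\to\infty}\sup_m\sup_{t\in I_m,\,t\ge\eps}\|Q_jDu_m(t)\|_0=0.\label{C2}
\end{align}
Then $v$ is a mild solution. For $t>0$, $Du_m(t)\to Dv(t)$ pointwise and $Dv(t)$ is uniformly continuous. If \eqref{S} holds, then \eqref{C2} follows from \eqref{C1}.
\end{lemma}

\begin{proof}
By \eqref{C1} we have $I_m=[0,T]$, and $u_m\to v$ by Lemma \ref{stab}. Fix $t>0$. By \eqref{quot} with step $t/2$,
\[
\|\partial_{e_n}u_m(t)-r^{-1}\delta_{re_n}u_m(t)\|_0\le C_{n,t}\,r^{\alpha-1}
\]
uniformly in $m$. For fixed $r$, the difference quotients converge pointwise and are equi-Lipschitz. Hence the functions $\partial_{e_n}u_m(t)$ converge pointwise and are uniformly equicontinuous. By \eqref{C2} the same holds for $Du_m(t)$ in the norm of $H$. The limit is therefore uniformly continuous, and it is the Fr\'echet derivative of $v(t)$. We pass to the limit in \eqref{mild} by dominated convergence. The last assertion follows from \eqref{D1} with step $\eps/2$.
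\end{proof}

\section{Existence and regularity of mild solutions}\label{sec4}

We can now state the main result.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}, and let $\alpha\in(1,2)$, $T>0$ and $R\in(0,\infty]$.
\begin{enumerate}[(a)]
\item Suppose that \eqref{S} holds. For every bounded Lipschitz $F$ and all $g,h\in C_b(H)$ there is a unique mild solution $u$, and $u=v$. For $t\in(0,T]$, the map $Du(t)$ is uniformly continuous and
\begin{equation}\label{rate}
\|Du(t)\|_0\le Ct^{-1}\ \text{ if }R<\infty,\qquad\|Du(t)\|_0\le Ct^{-1/2}\ \text{ if }R=\infty.
\end{equation}
The constant depends on $g$ and $h$ only through their supremum norms.
\item Suppose that \eqref{S} fails, and let $F=0$, $h=0$. There is a bounded uniformly continuous $g$, independent of $R$ and $T$, for which no mild solution exists.
\end{enumerate}
\end{theorem}

Most of the work lies in the following a priori estimate.

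\begin{proposition}\label{key}
Assume \eqref{S} and $R=\infty$. Then $\|Du_m(t)\|_0\le Ct^{-1/2}$ for $0<t\in I_m$, with $C$ independent of $m$.
\end{proposition}

\begin{proof}
Fix $0<T'\in I_m$ and write
\[
u=u_m,\qquad f=g_m+\langle F_m,Du\rangle-\tfrac12|Du|^2,\qquad q_i(t)=\|\pi_iDu(t)\|_0.
\]
The number $\Lambda=\sup_{0<t\le T'}\sqrt t\,\|Du(t)\|_0$ is finite, and we may assume $\Lambda\ge1$. Choose $t_0\le T'$ with $\sqrt{t_0}\,\|Du(t_0)\|_0\ge\Lambda/2$, and set $L=2+\Lambda\sqrt{2/t_0}$. Then $t_0\ge2L^{-2}$, and on $[t_0/2,t_0]$ we have $|Du|\le L$ and $|f|\le CL^2$.

Let $C_*$ be a large constant and put
\[
J_0=\lceil C_*\log_2L\rceil,\qquad\tau_J=2^{-J/4},\qquad t_J=\frac{t_0}2+\sum_{j\ge J}(2j+2)\tau_j\quad(J\ge J_0).
\]
For $J\ge J_0$ we have $J\ge C_*$ and $L\le2^{J/C_*}$. Hence, if $C_*$ is large, $t_{J_0}+\tau_{J_0}\le t_0$ and
\begin{equation}\label{large}
\begin{gathered}
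L\le2^{\eta J/8},\qquad2\|f(t)\|_0\le2^J,\\
\tau_J^{-1}e^{-2^j\tau_J/8}\|u(t)\|_0\le1,\qquad2^{-j}\log(2+2^J)\le\tau_J
\end{gathered}
\end{equation}
for all $J\ge J_0$, $j\ge J/2$ and $t\in[t_0/2,t_0]$. By \eqref{S} and dominated convergence,
\[
\eps_J=\Big(\sum_id_i^2\,2^{-\eta(J/2-i)^+}\Big)^{1/2}\longrightarrow0\qquad\text{as }J\to\infty.
\]
So we can make $\eps_J$ as small as we wish for all $J\ge J_0$ by increasing $C_*$. In Steps 1--4 the constants $C$ do not depend on $C_*$, $J$, $L$, $t_0$ or $m$.

Let $K=2\|g\|_0+[F]_\Lip$. We claim that, for all $J\ge J_0$,
\begin{equation}\label{claim}
\osc_Jf(t)\le K+1,\qquad t\in[t_J,t_0].
\end{equation}
For $J>m$ the left-hand side vanishes. We argue by downward induction: fix $J\ge J_0$ and assume \eqref{claim} for all larger indices. Write $\tau=\tau_J$. In Steps 1--3 we take $J/2\le j\le J$ and $t\in[t_{J+1}+2\tau,t_0]$. Define
\[
M_j(t)=2+\sup_{s\in[t-2\tau,t]}\osc_jf(s),\qquad W(t)=\max_{J/2\le j\le J}2^{-\eta(J-j)}M_j(t).
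\]
Both quantities lie in $[2,2+2^J]$. By \eqref{large}, Lemma \ref{duhamel} with step $\tau$ applies to $u(s)$, for every $s\in[t-\tau,t]$, with $\mu_j\le M_j(t)$.

\smallskip
\emph{Step 1: a logarithmic bound on each block.} We show that
\begin{equation}\label{log}
q_j(t)\le C\log M_j(t).
\end{equation}
Write $M=M_j(t)$ and $r=2^{-j}$, and let $e\in E_j$ be a unit vector. Put $\tau'=r\log M$. Then $\tau'\le\tau$ by \eqref{large}, and $q_j(t-\tau')\le CM$ by \eqref{D1}. We use \eqref{DP} over a time interval of length $\tau'$, with the same controls at $x$ and $x+re$. By \eqref{damp},
\[
\|\delta_{re}u(t)\|_0\le2\|g\|_0\tau'+q_j(t-\tau')e^{-2^j\tau'}r+CL2^{-j}r\le Cr\log M.
\]
On the other hand, \eqref{zyg} and \eqref{D3} give, for $0<\rho\le r$ (note that $r\le\tau\le t$),
\[
\Delta_{\rho e}u(t)\le C\rho\min\big(1,M(2^j\rho)^{\alpha-1}\big).
\]
Since $\sum_{l\ge1}\min(1,M2^{-l(\alpha-1)})\le C\log M$, Lemma \ref{slope} yields \eqref{log}.

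For $i<J/2$ we have $q_i(t)\le L\le2^{\eta(J-i)/4}$. Together with \eqref{log} and the definition of $W$, this gives
\begin{equation}\label{low}
q_i(t)\le C2^{\eta(J-i)/4}\log W(t),\qquad0\le i\le J.
\end{equation}

\smallskip
\emph{Step 2: the oscillation of the Hamiltonian.} Put $o_{ij}(t)=\osc_j(\pi_iDu(t))$. By \eqref{D2},
\begin{equation}\label{oij}
o_{ij}(t)\le\min\big(2q_i(t),\,Cd_i2^{-\eta(j-i)^+}M_j(t)\big).
\end{equation}
Using $|Du|^2=\sum_i|\pi_iDu|^2$ and estimating the increments of products, we find
\[
\osc_jf(t)\le2\|g\|_0+\frac{[F]_\Lip L}{2^jd_j}+\|F\|_0\Big(\sum_io_{ij}(t)^2\Big)^{1/2}+\sum_iq_i(t)o_{ij}(t).
\]
The first two terms add up to at most $K$, because $2^jd_j\ge2^{J/4}\ge L$. The third is at most $C\eps_JM_j(t)$. For $i>J$, the induction hypothesis, \eqref{large} and \eqref{D1} with step $\tau$ give $q_i(t)\le Cd_i$. So these indices also contribute at most $C\eps_JM_j(t)$ to the last sum. Hence
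\begin{equation}\label{osc}
\osc_jf(t)\le K+C\eps_JM_j(t)+\sum_{i\le J}q_i(t)o_{ij}(t).
\end{equation}

\smallskip
\emph{Step 3: a bound for $W$.} Take the geometric mean of the two bounds in \eqref{oij} and use \eqref{low}. Omitting $t$, we get for $i\le J$
\begin{align*}
q_io_{ij}&\le Cq_i^{3/2}\big(2^{-\eta(j-i)^+}2^{\eta(J-j)}W\big)^{1/2}\\
&\le CW^{1/2}(\log W)^{3/2}\,2^{7\eta(J-j)/8}\,2^{-\eta|j-i|/8}.
\end{align*}
If $C_*$ is so large that $C\eps_J\le1/4$ in \eqref{osc}, it follows that
\[
2^{-\eta(J-j)}\osc_jf(t)\le K+\tfrac14W(t)+CW(t)^{1/2}(\log W(t))^{3/2}\le C+\tfrac12W(t).
\]
For $1\le l\le J+1$, let $W_l$ be the supremum of $W$ over $[t_{J+1}+2l\tau,t_0]$. The last inequality shows that $W_{l+1}\le C+W_l/2$. Since $W_1\le2+2^J$, we get $W_{J+1}\le C$. In other words, $W\le C$ on $[t_J,t_0]$.

\smallskip
\emph{Step 4: closing the induction.} Let $t\in[t_J,t_0]$. Then $M_J(t)\le W(t)\le C$. We use \eqref{osc} with $j=J$, together with \eqref{low} and the second bound in \eqref{oij}. By the Cauchy--Schwarz inequality,
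\[
\osc_Jf(t)\le K+C\eps_J+C\sum_{i\le J}d_i2^{-3\eta(J-i)/4}\le K+C\eps_J.
\]
This is at most $K+1$ if $C_*$ is large. We fix such a $C_*$, and \eqref{claim} is proved.

\smallskip
\emph{Step 5: conclusion.} By \eqref{claim}, \eqref{large} and \eqref{D1} with step $\tau_{J_0}$, we have $q_j(t_0)\le Cd_j$ for $j\ge J_0$. Thus $\|Q_{J_0}Du(t_0)\|_0\le C$ by \eqref{S}.

Let $e\in H_{J_0}$ be a unit vector. We use \eqref{zyg}, and \eqref{D4} with step $t_0/2$, for which $\mu\le CL^2\le C2^{J_0}$. They give
\[
\Delta_{\rho e}u(t_0)\le C\rho\big(\rho/t_0+\min(1,4^{J_0}\rho^{\alpha-1})\big).
\]
Lemma \ref{slope} with $r=\sqrt{t_0}$ yields $\|\partial_eu(t_0)\|_0\le Ct_0^{-1/2}+CJ_0$. Consequently
\[
\Lambda\le2\sqrt{t_0}\,\|Du(t_0)\|_0\le C+C\sqrt{t_0}\log\big(2+\Lambda\sqrt{2/t_0}\big)\le C+C\log(2+\Lambda),
\]
and therefore $\Lambda\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
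(a) By Proposition \ref{verif} and Lemma \ref{crit}, it is enough to prove \eqref{rate} for $u_m$ on $I_m$, uniformly in $m$. For $R=\infty$ this is Proposition \ref{key}.

Let $R<\infty$, so that $|\cH(x,p)|\le C(1+|p|)$. Fix $T'\in I_m$ and put $\Lambda=\sup_{t\le T'}t\|Du_m(t)\|_0<\infty$. For $\vartheta\in(0,1/2]$, estimate \eqref{D1} with step $\vartheta t$ gives
\[
\Lambda\le C\Big(\sum_jd_j^2\min(1,2^j\vartheta T)^{2\eta}\Big)^{1/2}(\vartheta^{-1}+\Lambda).
\]
By \eqref{S} the sum tends to $0$ with $\vartheta$. Choosing $\vartheta$ small, we get $\Lambda\le C$.

\smallskip
(b) We build a cost which depends monotonically on a sequence of modes $n_i$. A second sequence of modes $m_i$ serves as a clock, which activates the mode $n_i$ at times of order $1/\gamma_{n_i}$.

Let $j_1<j_2<\dots$ be the indices $j\ge1$ with $\cN_j\ne\emptyset$. There is $p\in\{0,1,2\}$ such that $\sum_{i\ge1}b_{j_{3i+p}}^2=\infty$. Choose $n_i\in\cN_{j_{3i+p}}$ attaining the maximum in the definition of $b_{j_{3i+p}}$, and any $m_i\in\cN_{j_{3i+p+1}}$. With $\lambda_i=\gamma_{n_i}$ we have $\lambda_i\le\gamma_{m_i}\le\lambda_{i+1}/2$. Hence
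\begin{equation}\label{gaps}
\gamma_{m_i}\ge\lambda_i,\qquad\gamma_{m_l}\le2^{l-i}\lambda_i\quad(l<i).
\end{equation}
Put $\rho_n=\sigma_n+\gamma_n^{-1}$ and
\[
c_i=\frac1{\lambda_i\rho_{n_i}}=\frac{b_{j_{3i+p}}}{1+b_{j_{3i+p}}}.
\]
Then $\sum_ic_i^2=\infty$, while $\sum_i\rho_{m_i}^2<\infty$ by Hypothesis \ref{hyp} and \eqref{gaps}. Choose positive sequences $\eps_i\downarrow0$ and $w_i\uparrow\infty$ with $\sum_i\eps_i^2c_i^2=\infty$ and $\sum_iw_i^2\rho_{m_i}^2<\infty$. Set $x^*=\sum_iw_i\rho_{m_i}e_{m_i}\in H$.

Let $\chi\colon\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,e^{-3/4}]$ and to $0$ on $[e^{-1/2},\infty)$. Define
\[
\chi_i(x)=\chi\Big(\frac{x_{m_i}}{w_i\rho_{m_i}}\Big),\qquad\zeta_i=\chi_i\prod_{l<i}(1-\chi_l),\qquad g(x)=\sum_i\eps_i\zeta_i(x)\arctan\frac{x_{n_i}}{\rho_{n_i}}.
\]
As $\sum_i\zeta_i\le1$ and $\eps_i\to0$, the series converges uniformly. Thus $g$ is bounded and uniformly continuous. It is nondecreasing along each $e_{n_i}$. So is $v(t)$, because $F=0$ and $h=0$.

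Suppose that a mild solution $u$ exists. Then $u=v$, and $L=\sup_{t\ge T/2}\|Du(t)\|_0$ is finite. Let $a\in\cU$ with $|a|\le L$, and $X=X^{x^*,a}$. Since $\E|Z^1_1|<\infty$,
\begin{equation}\label{dev}
\E|\langle X_s-e^{sA}x^*,e_n\rangle|\le L\min(s,\gamma_n^{-1})+Cs_n(s)\le C_L\,\rho_n\min(1,\gamma_ns)^{1/\alpha}.
\end{equation}
Let $i$ be large, so that $S_i=[3/(4\lambda_i),1/\lambda_i]\subset[0,T/2]$, and let $s\in S_i$. By \eqref{gaps} we have $\zeta_i(e^{sA}x^*)=1$. By \eqref{dev} and \eqref{gaps},
\[
\E(1-\zeta_i(X_s))\le\sum_{l\le i}\E|\chi_l(X_s)-\chi_l(e^{sA}x^*)|\le C\,C_L\sum_{l\le i}w_l^{-1}2^{(l-i)/\alpha}.
\]
The right-hand side is at most $1/4$ for large $i$. Since $x^*_{n_i}=0$, \eqref{dev} also shows that the event $\Gamma=\{|\langle X_s,e_{n_i}\rangle|\le2C_L\rho_{n_i}\}$ has probability at least $1/2$. Hence $\E[\zeta_i(X_s)1_\Gamma]\ge1/4$. It follows that, for $0<r\le\rho_{n_i}$,
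\[
\E\big[g(X_s+re^{-\lambda_is}e_{n_i})-g(X_s)\big]\ge c'\eps_ir/\rho_{n_i},
\]
where $c'>0$ does not depend on $i$, $s$, $r$ or $a$.

We now use \eqref{DP} with $t=T$, $\tau=T/2$ and controls bounded by $L$. By monotonicity, the times outside $S_i$ and the final term contribute nonnegatively to the difference of the costs. Therefore
\[
u(T,x^*+re_{n_i})-u(T,x^*)\ge|S_i|\,c'\eps_ir/\rho_{n_i}=\tfrac14c'\eps_ic_ir.
\]
So $\langle Du(T,x^*),e_{n_i}\rangle\ge\frac14c'\eps_ic_i$ for all large $i$. This contradicts Bessel's inequality.
\end{proof}

Under \eqref{power} we have $b_j\le C2^{j(\gamma-1)}$, so \eqref{S} holds when $\gamma<1$. In that case \eqref{rate} extends \cite[Theorem 4.3]{BGPZ} to unbounded controls and to the limiting exponent. The splitting of the time integral used below is the usual one in Schauder theory, see \cite{LR}.

\begin{theorem}\label{endpoint}
Assume Hypothesis \ref{hyp} and \eqref{power} with $\gamma\in[1/\alpha,1)$, and let $R\in(0,\infty]$. The solution in Theorem \ref{main}(a) satisfies
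\[
|Du(t,x)-Du(t,y)|\le Ct^{-1}|x-y|^{1/\gamma-1},\qquad t\in(0,T],\ x,y\in H.
\]
\end{theorem}

\begin{proof}
By \cite[Theorem 4.14]{PZ}, $P_s\phi\in C^1_b(H)$ and $\|DP_s\phi\|_0\le Cs^{-\gamma}\|\phi\|_0$ for bounded Borel $\phi$. Using this once or twice, as in Lemma \ref{linear}, gives
\[
\|\delta_kDP_s\phi\|_0\le C\|\phi\|_0\min(s^{-\gamma},|k|s^{-2\gamma}).
\]
Since $1/2<\gamma<1$, the minimum is at most $|k|^{1/\gamma-1}/s$, and its integral over $(0,\infty)$ equals $C|k|^{1/\gamma-1}$. In both cases of \eqref{rate} we have $|f|\le C/t$ on $[t/2,t]\times H$. It remains to apply \eqref{mild} with $\tau=t/2$.
\end{proof}

Our last result does not require \eqref{S}. It uses the fact that the noise regularizes each single mode, by \eqref{quot}, while the damping \eqref{damp} makes the high modes of the gradient small. Constants may now depend on the Lipschitz or H\"older constants and exponents in the statement.

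\begin{theorem}\label{regular}
Assume Hypothesis \ref{hyp}, let $F$ be bounded and Lipschitz, and let $g,h\in C_b(H)$. In each of the following cases $v$ is the unique mild solution, and $Dv(t)$ is uniformly continuous for $t>0$.
\begin{enumerate}[(a)]
\item $R\in(0,\infty]$, and $g$ and $h$ are Lipschitz. Then $\|Dv(t)\|_0\le C$.
\item $R=\infty$, and $g$ is $\theta$-H\"older continuous for some $\theta\in(0,1]$. Then $\|Dv(t)\|_0\le Ct^{-1/2}$.
\item $R<\infty$, \eqref{power} holds for some $\gamma\ge1$, and $g$ is $\theta$-H\"older continuous with
\[
\frac{\alpha(\gamma-1)}{\alpha\gamma-1}<\theta\le1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We write $u=u_m$ and check \eqref{C1} and \eqref{C2}.

(a) Use the same controls at two initial points. Lemma \ref{statelemma}(ii) gives $\|Du(t)\|_0\le C$ and $\|Q_{j-1}Du(t)\|_0\le C(e^{-2^jt}+2^{-j})$.

(b) Since $g$ is bounded, we may assume $\theta\le1/2$. Let $|e|=1$ and $\rho\le\sqrt T$. Lemma \ref{semi} with $\tau=\min(t,\rho^{1-\theta/2})$ gives $\Delta_{\rho e}u(t)\le C\rho(\rho/t+\rho^{\theta/2})$. By Lemma \ref{slope},
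\begin{equation}\label{hold}
\|\partial_eu(t)\|_0\le r^{-1}\|\delta_{re}u(t)\|_0+C(r/t+r^{\theta/2}),\qquad0<r\le\sqrt T.
\end{equation}
The choice $r=\sqrt t$ yields $\|Du(t)\|_0\le Ct^{-1/2}$. Now let $e\in Q_{j-1}H$ and $t\ge\eps$. By \eqref{DP} with $\tau=t/2$ and \eqref{damp},
\[
\|\delta_{re}u(t)\|_0\le C\int_0^T(e^{-2^js}+2^{-j})^\theta ds+C\eps^{-1/2}(e^{-2^j\eps/2}+2^{-j}).
\]
Letting $j\to\infty$ and then $r\to0$ in \eqref{hold}, we obtain \eqref{C2}.

(c) Put $\ell=(\alpha\gamma-1)/(\alpha-1)\ge1$. Then $2^{j\eta}d_j\le C2^{j\ell\eta}$, and the assumption on $\theta$ reads $\ell(1-\theta)<1$. Choose $\ell'>\ell$ with $\ell'(1-\theta)<1$. Fix $0<t\in I_m$ and let $L=1+\sup_{s\in[t/2,t]}\|Du(s)\|_0$.

Let $j\ge1$ satisfy $j2^{-j}\le t/2$, let $e\in E_j$ be a unit vector, and put $r=2^{-j\ell'}$. By \eqref{DP} with $\tau=j2^{-j}$ and Lemma \ref{statelemma}(ii),
\[
r^{-1}\|\delta_{re}u(t)\|_0\le Cj2^{-j}r^{\theta-1}+CL2^{-j}.
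\]
By \eqref{quot} with step $t/2$,
\[
\|\partial_eu(t)-r^{-1}\delta_{re}u(t)\|_0\le C(t^{-1}+L)2^{-j(\ell'-\ell)(\alpha-1)}.
\]
Hence there is $\nu>0$, depending only on $\alpha,\theta,\ell,\ell'$, such that
\begin{equation}\label{tail}
\|\pi_jDu(t)\|_0\le C(t^{-1}+L)2^{-\nu j}\qquad\text{if }j\ge1,\ j2^{-j}\le t/2.
\end{equation}
Given $\vartheta\in(0,1/2]$, let $J\ge1$ be the least integer with $2^{-\nu J}\le\vartheta^\eta$ and $J2^{-J}\le t/2$. Then $2^J\le C_\vartheta t^{-2}$. Estimate \eqref{D1} with step $\tau=\vartheta t2^{-J\ell}$ gives
\[
\|\Pi_JDu(t)\|_0\le C2^{J\ell\eta}\tau^\eta(\tau^{-1}+L)\le C\vartheta^\eta(\tau^{-1}+L).
\]
Adding \eqref{tail} for $j>J$, we arrive at
\[
\|Du(t)\|_0\le C\vartheta^\eta\sup_{s\in[t/2,t]}\|Du(s)\|_0+C_\vartheta t^{-1-2\ell}.
\]
Multiply by $t^{1+2\ell}$, take the supremum over $t\le T'\in I_m$, and choose $\vartheta$ small. This gives $\|Du(t)\|_0\le Ct^{-1-2\ell}$, hence \eqref{C1}. Then \eqref{C2} follows from \eqref{tail}.
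\end{proof}

We do not know whether the lower bound on $\theta$ in (c) is optimal when $\gamma>1$.

\end{document}
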